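# On the Price of Privacy in Linear Prediction with Sparse Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax risk of *differentially private* (DP) linear regression and linear discriminant analysis (LDA) when each of $d$ features is correlated with at most $k$ others, and the label is correlated with at most $k$ features. Without privacy, $\mathrm{poly}(k,\kappa,\log d)$ samples suffice, where $\kappa$ is the condition number of the covariance. Under $(\epsilon,\delta)$-DP, we show that the excess risk from $n$ samples is
$$\frac1n+\frac{\min\{d,(\epsilon n)^2\}^{\max\{1-\gamma,0\}}}{(\epsilon n)^2},\qquad \gamma=\frac{2}{\ln(k-1)}\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},$$
up to logarithms and factors polynomial in $k$, $\kappa$ and $1/(\kappa-1)$. In high dimensions with $\kappa\to\infty$, we also identify the exact limit of the regression risk, $\operatorname{sech}^2(\gamma\ln(\epsilon n))$. Constant accuracy therefore takes $k^{\Theta(\sqrt\kappa)}/\epsilon$ samples, exponentially more than without privacy. Our algorithm runs in polynomial time, and our regression lower bound applies to arbitrary nonlinear predictors.

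## 1 Introduction

We consider linear regression and LDA with many more features than samples. In both problems the optimal predictor has coefficients $\beta=\Sigma^{-1}b$, where $\Sigma$ is the feature covariance and $b$ records how the features correlate with the label. Two kinds of structure make $\beta$ learnable when $n\ll d$. One may assume that $\beta$ is sparse [CL11], or one may assume that the moments $\Sigma$ and $b$ are sparse [BL08, SWDW11]. In the second model $\beta$ is typically dense. Even so, thresholding the empirical moments and solving the resulting linear system needs a sample size only logarithmic in $d$.

Sparse coefficients are well understood under differential privacy: the logarithmic dependence on $d$ survives [CWZ21]. For sparse moments, existing work concerns $\Sigma$ and its leading eigenvector. Privately estimating a sparse covariance in operator norm takes about $\sqrt d$ samples [KPST26], so plugging in such an estimate brings back a polynomial dependence on the dimension.

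This does not settle the cost of prediction. A learner releases a single predictor, and most entries of $\Sigma$ have almost no effect on it. To our knowledge, neither of the following questions has been answered.

> *Can linear predictors with sparse moments be learned privately from $\mathrm{poly}(k,\kappa,\log d)$ samples?*
>
> *If not, what is the optimal private risk, and when does it match the non-private risk?*

### 1.1 Our results

We answer both questions in the following model.

**Model 1 (Sparse moments).** Fix integers $k\ge3$ and $d\ge4k$, and a real $\kappa>1$. The unknown pair $(\Sigma,b)$ satisfies $I\preceq\Sigma\preceq\kappa I$ and $b^\top\Sigma^{-1}b\le1$. Each row of $\Sigma$ has at most $k$ nonzero off-diagonal entries, and $b$ has at most $k$ nonzero entries. We write $\beta:=\Sigma^{-1}b$.

**Problem 1 (Regression).** The learner receives $n$ i.i.d. records $(x,y)$ with $x\sim\mathcal N(0,\Sigma)$ and $y\mid x\sim\mathcal N(\langle\beta,x\rangle,1)$. It returns any function $h:\mathbb R^d\to\mathbb R$. The excess risk is $\mathbb E_x(h(x)-\langle\beta,x\rangle)^2$.

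**Problem 2 (LDA).** Fix a constant $\Delta>0$, and suppose $b^\top\Sigma^{-1}b=1$. The learner receives $n$ i.i.d. records with $y$ uniform on $\{\pm1\}$ and $x\mid y\sim\mathcal N(\Delta yb,\Sigma)$. It returns $w\ne0$. The excess risk is the misclassification probability of $\operatorname{sign}\langle w,x\rangle$ minus the Bayes error $\Phi(-\Delta)$, where $\Phi$ is the standard normal distribution function.

Let $\mathsf R_{\rm reg}$ and $\mathsf R_{\rm lda}$ be the minimax expected excess risks over $(\epsilon,\delta)$-DP learners. Define
$$D:=k-1,\qquad u:=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad \gamma:=\frac{2u}{\ln D},\qquad s:=\min\{d,(\epsilon n)^2\}.$$
Our lower-order factors are expressed through $K:=k\kappa^2/(\kappa-1)$ and $L:=\ln(nd/\delta)$.

**Minimax rates.** Theorem 4 gives matching upper and lower bounds, shown in Table 1.

*Table 1: Excess risk in Problems 1 and 2 for $\delta\le n^{-2}$, up to $\mathrm{poly}(K,L)$ factors.*

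| | Non-Private | Our Results | Prior Results |
|---|---|---|---|
| **Upper Bound** | $\frac1n$ (thresholding [BL08]) | $\frac1n+\frac{s^{(1-\gamma)_+}}{(\epsilon n)^2}$ | $\frac1n+\frac d{(\epsilon n)^2}$ (plug-in from [KPST26]) |
| **Lower Bound** | $\frac1n$ | $\frac1n+\frac{s^{(1-\gamma)_+}}{(\epsilon n)^2}$ | None specific to Model 1 |

The rate has a phase transition. Fix $k,\kappa,\epsilon$, and let $d$ and $1/\delta$ be polynomial in $n$ and at least $n^2$. Up to logarithms, the risk is then $n^{-\min\{1,2\gamma\}}$. The non-private rate is thus attainable exactly when
$$(k-1)\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^4\le1 .$$

**Exact risk and an exponential separation.** Theorem 5 removes all lower-order factors for large $\kappa$ and $d$. If $\gamma\ln(\epsilon n)\to\tau$, the minimax regression risk tends to $\operatorname{sech}^2\tau$, and the minimax classification error tends to $\Phi(-\Delta\tanh\tau)$. Since $u\sim2/\sqrt\kappa$, the sample size at which regression reaches a fixed risk $\alpha\in(0,1)$ is
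$$n=\frac1\epsilon\,(k-1)^{(\frac14+o(1))\sqrt\kappa\,\operatorname{arcsech}\sqrt\alpha}.$$
This answers the first question negatively. For $k=3$ and $\kappa=\ln^3d$, polylogarithmically many samples suffice without privacy, whereas private learners do essentially no better than a trivial predictor until $n$ is nearly $\sqrt d$ (Corollary 1).

**Techniques.** Both bounds express one fact: $n$ private samples are worth about $2\log_D(\epsilon n)$ steps of Chebyshev iteration for $\Sigma\beta=b$. After $t$ steps, the iterate has about $D^t$ nonzero coordinates and error $\operatorname{sech}(tu)$. Our algorithm releases it using about $D^{t/2}/\epsilon$ samples.

For the lower bound, we spread the worst tridiagonal system for $t$ steps over a $D$-ary tree, and rotate each pair of sibling leaves by a hidden angle. The rotations preserve sparsity and the spectrum. Integration by parts over the angles shows that a predictor beating $\operatorname{sech}(tu)$ must correlate with the individual records.

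### 1.2 Related work

**Sparse moments without privacy.** Covariance thresholding is analyzed in [BL08, RLZ09]. Shao, Wang, Deng and Wang [SWDW11] apply it to LDA with a sparse covariance and a sparse mean difference. Our classification error after one step, $\Phi(-2\Delta\sqrt\kappa/(\kappa+1))$, has the same form as the worst-case error of naive Bayes in [BL04].

**Private regression and covariance estimation.** Private regression has been studied with dense [BHH+24], sparse [CWZ21], and $\ell_1$-bounded [TTZ15] coefficients. Those guarantees depend polynomially on the dimension, the support size, or the $\ell_1$ norm of $\beta$. None of these is bounded by $\mathrm{poly}(k,\kappa,\log d)$ in Model 1. Private sparse covariance estimation is studied in [WX21, KPST26, Zha26].

**Polynomial methods for linear systems.** Chebyshev iteration, the sharpness of its error bound [Gre79], and the resulting decay of sparse inverses [DMS84] are classical. Query lower bounds for sparse linear systems and matrix functions appear in [AKP19, MS24], and the latter also builds hard instances from tridiagonal matrices. Those results restrict which entries an algorithm reads. Our learners see data about every entry.

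**Fingerprinting.** We use the score form [CWZ21, CWZ23, Nar23] of the fingerprinting method [BUV14]. From Kumar, Pandey, Sarkar and Tian [KPST26] we take Fact 2 below and the device of fingerprinting many independent pieces of a sparse covariance. Our rotations are a continuous version of the hidden signs in their PCA lower bound. Our treatment of nonlinear predictors follows the pattern of the van Trees inequality [GL95].

## 2 Preliminaries

**General notation.** Throughout, $n\ge2$, $1/n\le\epsilon\le1$ and $\delta\in(0,1)$. The symbols $C,C_0$ and asymptotic notation hide universal constants, which in Problem 2 may depend on $\Delta$. We write $(a)_+=\max\{a,0\}$ and $\langle v,w\rangle_\Sigma=v^\top\Sigma w$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|\cdot\|_{\max}$ is the largest absolute entry. Predictors are jointly measurable in the learner's output and the test point. We will use
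$$\cosh u=\frac{\kappa+1}{\kappa-1},\qquad \sinh u=\frac{2\sqrt\kappa}{\kappa-1},\qquad u\ge\frac2{\sqrt\kappa},\qquad e^u\le4K .$$

**Classification error.** In Problem 2, the rule $w$ has error $\Phi(-\Delta c)$, where $c=\langle w,\beta\rangle_\Sigma/\|w\|_\Sigma$. For $a\in[0,1]$, define the increasing function
$$\Lambda(a):=\Phi\big(-\Delta\sqrt{1-a^2}\big)-\Phi(-\Delta)=\Theta(a^2).$$
If $\|w-\beta\|_\Sigma\le a<1$, then $c\ge\sqrt{1-a^2}$, so the excess risk is at most $\Lambda(a)$. In particular, it is always at most $C\|w-\beta\|_\Sigma^2$. We interpret the output $w=0$ as an arbitrary fixed rule.

**Chebyshev polynomials.** Let $T_j$ and $U_j$ be the Chebyshev polynomials of the first and second kinds. On $[-1,1]$ we have $|T_j|\le1$ and $|U_{j-1}|\le j$. Also, $T_j(\cosh u)=\cosh(ju)$ and $U_{j-1}(\cosh u)=\sinh(ju)/\sinh u$. Set $m_0=1$ and $m_i=2$ for $i\ge1$.

**Lemma 1.** *For square matrices $X,Y$ of equal size,*
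$$T_j(X)-T_j(Y)=\sum_{i=0}^{j-1}m_i\,U_{j-1-i}(X)\,(X-Y)\,T_i(Y).$$
*If both are symmetric with norm at most $1$, then $\|T_j(X)-T_j(Y)\|\le j^2\|X-Y\|$.*

*Proof.* Both sides satisfy $E_0=0$, $E_1=X-Y$, and $E_{j+1}=2XE_j-E_{j-1}+2(X-Y)T_j(Y)$. The norm bound follows from $\sum_{i<j}m_i(j-i)=j^2$. ∎

**Differential privacy.** An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(Z)\in E]\le e^\epsilon\Pr[\mathcal M(Z')\in E]+\delta$ for every event $E$ and all datasets $Z,Z'$ differing in one record.

**Fact 1** ([DR14], Theorem A.1). *Suppose replacing one record changes a vector statistic by at most $S$ in Euclidean norm. Adding $\mathcal N(0,\sigma^2I)$ with $\sigma=2S\sqrt{\ln(2/\delta)}/\epsilon$ is $(\epsilon,\delta)$-DP.*

**Fact 2** ([KPST26], Appendix A). *Let $P,Q$ be the output laws of an $(\epsilon,\delta)$-DP algorithm on neighboring datasets, with $\epsilon\le1$. For every $f$ that is square-integrable under both,*
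$$|\mathbb E_Pf-\mathbb E_Qf|\le2\epsilon\,\mathbb E_Q|f|+2\sqrt\delta\,\sqrt{\mathbb E_Pf^2+\mathbb E_Qf^2}.$$

## 3 Private Linear Prediction: Algorithm

We work with the normalized moments
$$A:=\frac{(\kappa+1)I-2\Sigma}{\kappa-1},\qquad g:=\frac b{\sqrt\kappa}.$$
They satisfy $\|A\|\le1$ and $\|g\|\le1$, and they obey the sparsity bounds of Model 1. The following standard estimate is proved in Appendix A.

**Lemma 2.** *Let $\eta:=C_0KL$ for a large enough $C_0$. In either problem, one can compute in time $O(nd^2)$ a symmetric matrix $\widehat A$ and a vector $\widehat g$ such that:*

1. *Replacing one record of any dataset changes each entry by at most $\eta/n$.*
2. *With probability at least $1-1/n$, all entries are within $\eta/\sqrt n$ of those of $A$ and $g$.*

We next define a map $\mathsf{Sp}$ that enforces sparsity on every input. For a symmetric $M$, find the $(k+1)$-st largest off-diagonal magnitude in each row, and let $\mu$ be the maximum of these values. Replace each off-diagonal entry $a$ by $\operatorname{sign}(a)(|a|-\mu)_+$. If the resulting matrix has norm greater than $1$, divide it by its norm. This is $\mathsf{Sp}(M)$. For a vector, let $\mu$ be its $(k+1)$-st largest magnitude, shrink every entry in the same way, and normalize likewise.

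> **Algorithm 1:** $\mathsf{PrivCheb}(Z,k,\kappa,\epsilon,\delta,t)$
>
> 1. Compute $(\widehat A,\widehat g)$ as in Lemma 2.
> 2. For $0\le j<t$, set $z_j\gets T_j(\mathsf{Sp}(\widehat A))\,\mathsf{Sp}(\widehat g)$.
> 3. Set $\sigma\gets20kt^{5/2}\eta\sqrt{\ln(2/\delta)}/(\epsilon n)$ and $\lambda\gets\sigma\sqrt{2\ln(2tdn)}$.
> 4. Form $\widehat z_j$ by adding independent $\mathcal N(0,\sigma^2I)$ noise to $z_j$ and zeroing all entries of magnitude at most $\lambda$.
> 5. Set $\widehat w\gets\sum_{j<t}c_j\widehat z_j$, where $c_j:=m_j\sinh((t-j)u)/\cosh(tu)$.
> 6. If $\|\widehat w\|>2$, set $\widehat w\gets0$. Return $\widehat w$.

For regression, the predictor is $h(x)=\langle\widehat w,x\rangle$. The running time is polynomial in $n$, $d$ and $t$.

### 3.1 Privacy analysis

One Lipschitz bound controls both the sensitivity and the sampling error.

**Lemma 3.** *The matrix $\mathsf{Sp}(M)$ is symmetric, has norm at most $1$, and has at most $k$ nonzero off-diagonal entries per row. Moreover, $\mathsf{Sp}(A)=A$ and*
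$$\|\mathsf{Sp}(M)-\mathsf{Sp}(M')\|\le10k\|M-M'\|_{\max}.$$
*On vectors, $\mathsf{Sp}$ returns a $k$-sparse vector of norm at most $1$, fixes $g$, and satisfies the same inequality.*

*Proof.* Sparsity and the norm bound hold by construction. On the inputs $A$ and $g$ we have $\mu=0$, and no normalization occurs.

Let $a=\|M-M'\|_{\max}$. Order statistics and maxima are $1$-Lipschitz in this norm, so the two thresholds differ by at most $a$. Hence corresponding shrunken entries differ by at most $2a$. Before normalization, the difference is symmetric, has at most $2k$ nonzero off-diagonal entries per row, and has diagonal entries of size at most $a$. Its norm is at most its largest absolute row sum, which is at most $5ka$. Radial retraction onto the unit ball is $2$-Lipschitz in any norm, which gives the inequality. For vectors, the difference before normalization has norm at most $2a\sqrt{2k}\le5ka$. ∎

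By Lemmas 1 and 3, if two inputs to Step 2 differ entrywise by at most $a$, then their outputs satisfy
$$\|z_j-z_j'\|\le(j^2+1)\cdot10ka\le10kt^2a.\tag{1}$$

**Lemma 4.** *Algorithm 1 is $(\epsilon,\delta)$-DP.*

*Proof.* By (1) with $a=\eta/n$, the concatenation of the $z_j$ has sensitivity at most $10kt^{5/2}\eta/n$. Fact 1 covers the noise in Step 4, and the rest is postprocessing. ∎

### 3.2 Utility analysis

**Lemma 5.** *We have $0\le c_j\le2e^{-ju}$, and $w_t:=\sum_{j<t}c_jT_j(A)g$ satisfies $\|w_t-\beta\|_\Sigma\le\operatorname{sech}(tu)$.*

*Proof.* The first claim follows from $\sinh a\le e^a/2\le\cosh a$. For the second, apply Lemma 1 with $j=t$, $X=(\cosh u)I$ and $Y=A$. Here $(X-Y)/\sinh u=\Sigma/\sqrt\kappa$. Multiplying the identity by $\beta/\cosh(tu)$ gives
$$w_t=\beta-\operatorname{sech}(tu)\,T_t(A)\beta.$$
The matrix $T_t(A)$ commutes with $\Sigma$ and has norm at most $1$, and $\|\beta\|_\Sigma\le1$. ∎

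**Theorem 1.** *For every $t\ge1$, Algorithm 1 is $(\epsilon,\delta)$-DP and always satisfies $\|\widehat w-\beta\|_\Sigma\le3\sqrt\kappa$. In either problem, with probability at least $1-2/n$,*
$$\|\widehat w-\beta\|_\Sigma\le\operatorname{sech}(tu)+Ct^3K^3L^2\left(\frac1{\sqrt n}+\frac1{\epsilon n}\sum_{j<t}e^{-ju}\sqrt{\min\{d,D^j\}}\right).$$

*Proof.* Privacy is Lemma 4. Since $\|\beta\|\le\|\beta\|_\Sigma\le1$, Step 6 ensures the deterministic bound. That step never increases the error, because $\|\widehat w\|>2$ implies $\|\widehat w-\beta\|_\Sigma>1$.

With probability at least $1-2/n$, the event in Lemma 2 holds and all $td$ noise entries have magnitude at most $\lambda$. Assume both. Applying (1) to $(\widehat A,\widehat g)$ and $(A,g)$ gives
$$\|z_j-T_j(A)g\|\le10kt^2\eta/\sqrt n.$$

The vector $z_j$ is supported within distance $j$ of a set of at most $k$ vertices, in a graph of maximum degree $k$. A ball of radius $j$ in this graph has at most $1+k\frac{D^j-1}{D-1}\le3D^j$ vertices. Step 4 keeps the zero entries of $z_j$ at zero and changes the others by at most $2\lambda$. Therefore
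$$\|\widehat z_j-z_j\|\le2\lambda\sqrt{3k\min\{d,D^j\}}.$$
Sum these two bounds with weights $c_j\le2e^{-ju}$. The claim follows from Lemma 5, $\|\cdot\|_\Sigma\le\sqrt\kappa\|\cdot\|$, and $\lambda\le Ckt^3KL^2/(\epsilon n)$. ∎

With $\sigma=\lambda=0$, the same proof gives a non-private algorithm whose bound omits the term involving $\epsilon$.

## 4 Private Linear Prediction: Lower Bounds

Throughout this section, fix an integer $t\ge2$ such that $N:=D^{t-1}\le d/4$, and set
$$\alpha_t:=\min\left\{1,\ \frac1N+6u\right\},\qquad \zeta_t:=4\kappa\left(\frac{\epsilon n+1}{\sqrt N}+n\sqrt\delta\right).$$

### 4.1 The hard instance

**Construction 1.** Take the complete $D$-ary tree with levels $0,\dots,t-1$. Give each of the $N$ vertices $v$ at level $t-1$ two children $v1,v2$, which form level $t$. The tree has maximum degree at most $k$ and at most $4N$ vertices. Identify its vertices with distinct coordinates of $\mathbb R^d$, and let $V_j$ be the span of the coordinates at level $j$.

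Draw independent uniform angles $\theta_v$, one for each vertex at level $t-1$, and put
$$r_v:=\cos\theta_v\,e_{v1}+\sin\theta_v\,e_{v2},\qquad r_v^\perp:=-\sin\theta_v\,e_{v1}+\cos\theta_v\,e_{v2}.$$
Define isometries $P_j:V_j\to V_{j+1}$, extended by zero on $V_j^\perp$, as follows. For $j\le t-2$, let $P_je_v$ be $D^{-1/2}$ times the sum of the basis vectors of the children of $v$. Let $P_{t-1}e_v=r_v$. Set $a_0=a_{t-1}=1/\sqrt2$, and $a_j=1/2$ otherwise. Finally, define
$$\Sigma_\theta:=\frac{\kappa+1}2I-\frac{\kappa-1}2\sum_{j<t}a_j(P_j+P_j^\top),\qquad b:=\frac{e_{\rm root}}{\sqrt G},\qquad G:=\frac{\coth(tu)}{\sqrt\kappa}.$$

The vector $b$ does not depend on $\theta$. We drop the subscript $\theta$, write $\partial_v$ for $\partial/\partial\theta_v$, and set
$$q:=N^{-1/2}\sum_vr_v,\qquad \nu:=\frac{\kappa+1}2,\qquad\omega:=\frac{\kappa-1}{2\sqrt2}.$$
Directly from the definitions, $\nu G\ge1$ and
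$$\Sigma r_v^\perp=\nu r_v^\perp,\qquad\Sigma r_v=\nu r_v-\omega e_v,\qquad\partial_v\Sigma=-\omega\big(r_v^\perp e_v^\top+e_v(r_v^\perp)^\top\big).\tag{2}$$

**Lemma 6.** *For every $\theta$, the pair $(\Sigma,b)$ belongs to Model 1 and has $b^\top\Sigma^{-1}b=1$. Furthermore, $\langle\beta,r_v^\perp\rangle=0$ for all $v$, and*
$$q^\top\Sigma^{-1}q=G,\qquad\langle q,\beta\rangle=\sqrt G\operatorname{sech}(tu),\qquad\frac1N\sum_vr_v^\top\Sigma^{-1}r_v\le\alpha_tG.$$

*Proof.* Sparsity follows from the degree bound. If $x$ has components $x_j\in V_j$, then by AM–GM,
$$\Big|\sum_{j<t}2a_j\langle P_jx_j,x_{j+1}\rangle\Big|\le\sum_{j<t}2a_j\|x_j\|\|x_{j+1}\|\le\|x\|^2.$$
Thus $I\preceq\Sigma\preceq\kappa I$. By (2), $\langle\beta,r_v^\perp\rangle=\langle b,r_v^\perp\rangle/\nu=0$.

Let $q_0=e_{\rm root}$ and $q_{j+1}=P_jq_j$, so that $q_t=q$. These orthonormal vectors span a $\Sigma$-invariant subspace. On it, $\Sigma$ acts as the tridiagonal matrix $J$ with diagonal entries $\nu$ and off-diagonal entries $-\frac{\kappa-1}2a_j$. Put $\ell_0=\ell_t=1$, and $\ell_j=\sqrt2$ otherwise. For a vector with entries $y_j=\ell_j\phi_j$,
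$$(Jy)_j=\frac{\kappa-1}2\,\ell_j\left(\phi_j\cosh u-\frac{\phi_{j-1}+\phi_{j+1}}2\right),\tag{3}$$
where $\phi_{-1}:=\phi_1$ and $\phi_{t+1}:=\phi_{t-1}$. Taking $\phi_j=\cosh((t-j)u)$ gives $Jy=\sqrt\kappa\sinh(tu)\,e_0$. Hence $(J^{-1})_{00}=G$ and $(J^{-1})_{t0}=G\operatorname{sech}(tu)$. The symmetry $j\leftrightarrow t-j$ gives $(J^{-1})_{tt}=G$. This proves all the equalities.

For the inequality, fix $1\le i\le t-1$ and a unit vector $f\in V_i$ orthogonal to $P_{i-1}V_{i-1}$. The chain $f,\ P_if,\ \dots,\ P_{t-1}\cdots P_if$ spans an invariant subspace, on which $\Sigma$ acts as the principal submatrix $J^{(i)}$ of $J$ indexed by $i,\dots,t$. Use (3) with $\phi_j=\sinh((j-i+1)u)$, which vanishes at $j=i-1$. Only the last row is nonzero, and it equals $\sqrt\kappa\cosh((t-i+1)u)$. Consequently,
$$\big((J^{(i)})^{-1}\big)_{tt}=\frac{\tanh((t-i+1)u)}{\sqrt\kappa}\le G\min\{1,(t-i+1)u\}.$$
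Choose an orthonormal basis of such vectors $f$ at each level $i$. There are $D^i-D^{i-1}\le N2^{-(t-1-i)}$ of them. The last vectors of all these chains, together with $q$, form an orthonormal basis of $\operatorname{span}\{r_v\}$. Computing the trace in this basis shows that $\frac1N\sum_vr_v^\top\Sigma^{-1}r_v$ is at most $G$, and also at most
$$\frac GN+Gu\sum_{m\ge0}(m+2)2^{-m}=G\left(\frac1N+6u\right).\qquad∎$$

### 4.2 Fingerprinting the angles

Because the angles are uniform on a torus, integration by parts produces no boundary term and no term from the prior.

**Lemma 7.** *Draw $\theta$ as in Construction 1, draw $n$ records from either problem, and let $o$ be the output of an $(\epsilon,\delta)$-DP algorithm. Let $F(o,\theta)\in\mathbb R^N$ be bounded and continuously differentiable in $\theta$ on the torus, with bounded derivatives. Then*
$$\Big|\mathbb E\sum_v\partial_vF_v(o,\theta)\Big|\le4\kappa n\big(\epsilon+\sqrt{\delta N}\big)\sqrt{\mathbb E\|F\|^2}.$$

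*Proof.* Let $p_\theta$ be the density of one record, and let $S_i=\nabla_\theta\ln p_\theta(Z_i)$. Then $\mathbb E[S_i\mid\theta]=0$. We first show that
$$\mathbb E[S_iS_i^\top\mid\theta]\preceq\mathcal I\cdot I,\qquad\text{where }\mathcal I:=\tfrac98\kappa^2.\tag{4}$$
In regression, a record is a centered Gaussian with covariance $\Gamma=\begin{pmatrix}\Sigma&b\\b^\top&2\end{pmatrix}$. For any vector $w$ and scalar $c$, we have $2|c\langle b,w\rangle|\le\frac23\|w\|_\Sigma^2+\frac32c^2$, so $\Gamma\succeq I/3$. For a unit vector $a\in\mathbb R^N$, the Gaussian formula for Fisher information and (2) give
$$\mathbb E[\langle a,S_i\rangle^2\mid\theta]=\frac12\Big\|\Gamma^{-1/2}\Big(\sum_va_v\partial_v\Gamma\Big)\Gamma^{-1/2}\Big\|_{\rm F}^2\le\frac92\cdot2\omega^2\le\mathcal I.$$
In LDA the class means do not depend on $\theta$, so the same calculation applies with $\Sigma$ in place of $\Gamma$.

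For each fixed dataset and output, the divergence of $F(o,\theta)\prod_ip_\theta(Z_i)$ integrates to zero over the torus. By Fubini's theorem,
$$\mathbb E\sum_v\partial_vF_v=-\sum_{i=1}^n\mathbb E\langle F,S_i\rangle.$$
Fix $i$. Let $o'$ be the output when $Z_i$ is replaced by a fresh record $Z_i'\sim p_\theta$, and put $F'=F(o',\theta)$. Given $\theta$, the vector $F'$ is independent of $S_i$ and has the same law as $F$. Hence $\mathbb E\langle F',S_i\rangle=0$, and (4) gives $\mathbb E|\langle F',S_i\rangle|\le\sqrt{\mathcal I\,\mathbb E\|F\|^2}$.

Now apply Fact 2 conditionally on $W=(\theta,Z,Z_i')$, which determines $S_i$, and average over $W$:
$$|\mathbb E\langle F,S_i\rangle|\le2\epsilon\,\mathbb E|\langle F',S_i\rangle|+2\sqrt\delta\;\mathbb E\Big[\|S_i\|\sqrt{\mathbb E[\|F\|^2+\|F'\|^2\mid W]}\Big].$$
By Cauchy–Schwarz and $\mathbb E\|S_i\|^2\le N\mathcal I$, the right side is at most $3(\epsilon+\sqrt{\delta N})\sqrt{\mathcal I\,\mathbb E\|F\|^2}$. Sum over $i$ and use $3\sqrt{\mathcal I}\le4\kappa$. ∎

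### 4.3 Regression lower bound

A nonlinear predictor can extract information about the angles from the test point itself. The term $\alpha_t$ accounts for this.

**Theorem 2.** *For every $t\ge2$ with $D^{t-1}\le d/4$,*
$$\mathsf R_{\rm reg}\ge\left(\frac{\operatorname{sech}(tu)}{1+\alpha_t+\zeta_t}\right)^2.$$

*Proof.* Let $R$ be the expected excess risk of a private learner under Construction 1. We may assume that its output $h$ is uniformly bounded. Indeed, $\langle\beta,x\rangle$ is standard normal for every $\theta$, so clipping $h$ to $[-B,B]$ increases $\sqrt R$ by at most a quantity that vanishes as $B\to\infty$.

Fix $\theta$, and let $x\sim\mathcal N(0,\Sigma)$ be a fresh test point, with density $\varphi_\theta$. Define
$$\xi_v:=\langle r_v^\perp,x\rangle,\qquad\pi_v:=\nu\,r_v^\top\Sigma^{-1}x-\langle r_v,x\rangle.$$
By (2), the $\xi_v$ are i.i.d. $\mathcal N(0,\nu)$ and are independent of the projection of $x$ onto the orthogonal complement of $\{r_v^\perp\}$. That projection determines $\langle\beta,x\rangle$, $q^\top\Sigma^{-1}x$, and every $\pi_v$. Equation (2) also gives $\pi_v=\omega\,e_v^\top\Sigma^{-1}x$ and $\operatorname{Tr}(\Sigma^{-1}\partial_v\Sigma)=0$. Therefore
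$$\partial_v\ln\varphi_\theta(x)=\tfrac12x^\top\Sigma^{-1}(\partial_v\Sigma)\Sigma^{-1}x=-\xi_v\pi_v/\nu.$$

Take $F_v(h,\theta):=\mathbb E_x[h(x)\xi_v]$. Since $h$ is bounded, $F$ meets the hypotheses of Lemma 7. The variables $\xi_v/\sqrt\nu$ are orthonormal and orthogonal to $\langle\beta,x\rangle$, so Bessel's inequality gives $\mathbb E\|F\|^2\le\nu R$. Differentiating under the integral, with $\partial_v\xi_v=-\langle r_v,x\rangle$, gives
$$\partial_vF_v=-\mathbb E_x\big[h(x)\big(\langle r_v,x\rangle+\xi_v^2\pi_v/\nu\big)\big].$$
Summing over $v$ yields $\sum_v\partial_vF_v=-\nu\sqrt N\,\mathbb E_x[h\psi]$, where
$$\psi:=q^\top\Sigma^{-1}x+\frac1{\nu\sqrt N}\sum_v\left(\frac{\xi_v^2}\nu-1\right)\pi_v.$$
Lemma 7 and $\nu G\ge1$ now imply
$$\mathbb E[h\psi]\le\zeta_t\sqrt{GR}.\tag{5}$$

The variables $\xi_v^2/\nu-1$ are independent, centered, and of variance $2$. Also, $\mathbb E_x\pi_v^2=\nu^2r_v^\top\Sigma^{-1}r_v-\nu$. The independence noted above and Lemma 6 thus give
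$$\mathbb E_x[\langle\beta,x\rangle\psi]=\langle q,\beta\rangle=\sqrt G\operatorname{sech}(tu),\qquad\mathbb E_x\psi^2\le G(1+2\alpha_t)\le G(1+\alpha_t)^2.$$
Combining these with (5) and Cauchy–Schwarz,
$$\sqrt G\operatorname{sech}(tu)=\mathbb E[(\langle\beta,x\rangle-h)\psi]+\mathbb E[h\psi]\le(1+\alpha_t+\zeta_t)\sqrt{GR}.\qquad∎$$

### 4.4 LDA lower bound

**Theorem 3.** *For every $t\ge2$ with $D^{t-1}\le d/4$,*
$$\mathsf R_{\rm lda}\ge\Lambda\left(\frac{\operatorname{sech}(tu)}{1+\zeta_t}\right).$$

*Proof.* Let $w$ be the output of a private learner under Construction 1. Since $b$ is fixed, postprocessing ensures $\|w\|=1$ and $\langle w,b\rangle\ge0$ without increasing the error. Put
$$\widetilde w:=w/\|w\|_\Sigma,\qquad c:=\langle\widetilde w,\beta\rangle_\Sigma\in[0,1],\qquad R:=\mathbb E[1-c^2].$$
Take $F_v:=\langle\widetilde w,r_v^\perp\rangle$, which meets the hypotheses of Lemma 7. The vectors $\beta$ and $r_v^\perp/\sqrt\nu$ are orthonormal in $\langle\cdot,\cdot\rangle_\Sigma$, so $\nu\|F\|^2\le1-c^2$. Differentiating both $r_v^\perp$ and the normalization, using (2), gives
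$$\sum_v\partial_vF_v=-\sqrt N\langle\widetilde w,q\rangle+\omega\sum_v\widetilde w_vF_v^2.$$
We have $|\widetilde w_v|\le1$, $R\le1$, $\omega/\sqrt\nu\le\kappa$ and $\nu G\ge1$. Lemma 7 therefore implies
$$\frac{\mathbb E\langle\widetilde w,q\rangle}{\sqrt G}\le\frac{4\kappa n(\epsilon+\sqrt{\delta N})\sqrt{R/\nu}+\omega R/\nu}{\sqrt{GN}}\le\zeta_t\sqrt R.$$

By Lemma 6, the vector $z:=\Sigma^{-1}q/\sqrt G$ satisfies $\|z\|_\Sigma=1$ and $\langle z,\beta\rangle_\Sigma=\operatorname{sech}(tu)$. Splitting $z$ and $\widetilde w$ along $\beta$ and its $\Sigma$-orthogonal complement gives
$$\frac{\langle\widetilde w,q\rangle}{\sqrt G}=\langle\widetilde w,z\rangle_\Sigma\ge c\operatorname{sech}(tu)-\sqrt{1-c^2}\,\tanh(tu).$$
Let $\bar c=\mathbb Ec$. Since $\mathbb E\sqrt{1-c^2}\le\sqrt R\le\sqrt{1-\bar c^2}$, the last two displays yield
$$\bar c\operatorname{sech}(tu)\le(\tanh(tu)+\zeta_t)\sqrt{1-\bar c^2}.$$
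Squaring and rearranging,
$$1-\bar c^2\ge\frac{\operatorname{sech}^2(tu)}{\operatorname{sech}^2(tu)+(\tanh(tu)+\zeta_t)^2}\ge\frac{\operatorname{sech}^2(tu)}{(1+\zeta_t)^2}.$$
The function $c\mapsto\Phi(-\Delta c)$ is convex on $[0,1]$. By Jensen's inequality, the expected excess risk is at least $\Lambda(\sqrt{1-\bar c^2})$, which proves the claim. ∎

## 5 Private Linear Prediction: Minimax Risk

It remains to choose $t$. We repeatedly use the identity $e^{-ju}=(D^j)^{-\gamma/2}$.

### 5.1 Rates

**Theorem 4.** *Let $\delta\le n^{-2}$ and $\Psi:=\frac1n+\frac{s^{(1-\gamma)_+}}{(\epsilon n)^2}$. Both $\mathsf R_{\rm reg}$ and $\mathsf R_{\rm lda}$ lie between $K^{-C}\Psi$ and $(KL)^C\Psi$.*

*Proof.* **Upper bound.** We apply Theorem 1 in two cases.

- If $s=(\epsilon n)^2$, let $t$ be the least positive integer with $D^t\ge s$. Then $t=O(L)$ and $\operatorname{sech}(tu)\le2s^{-\gamma/2}\le2\sqrt\Psi$.
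- Otherwise $s=d$, and we take $t=\lceil(\ln n)/u\rceil=O(KL)$. Then $\operatorname{sech}(tu)\le2/n$.

In both cases $\min\{d,D^j\}\le s$ for all $j<t$, so
$$e^{-ju}\sqrt{\min\{d,D^j\}}\le\min\{d,D^j\}^{(1-\gamma)/2}\le s^{(1-\gamma)_+/2}.$$
The failure event contributes at most $18\kappa/n$ to the expected squared error. Hence $\mathbb E\|\widehat w-\beta\|_\Sigma^2\le(KL)^C\Psi$, which bounds both risks.

**Lower bound.** Both risks are $\Omega(1/n)$ even without privacy (Appendix A). For the other term, note that $n\sqrt\delta\le1$, $\epsilon n\ge1$ and $\operatorname{sech}(tu)\ge e^{-tu}$. Theorems 2 and 3 then show that both risks are
$$\Omega\left(\kappa^{-2}e^{-2tu}\min\left\{1,\frac N{(\epsilon n)^2}\right\}\right).\tag{6}$$

If $\gamma\ge1$ or $s<4D$, take $t=2$, which is allowed because $d\ge4k$. Then (6) is at least $K^{-C}(\epsilon n)^{-2}$, and this suffices because $s^{(1-\gamma)_+}\le4D$.

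Otherwise, let $N$ be the largest power of $D$ that is at most $s/4$. Then $t\ge2$, $N\ge s/(4D)$, and $e^{-2tu}=e^{-2u}N^{-\gamma}$. Thus (6) is at least $K^{-C}s^{1-\gamma}(\epsilon n)^{-2}$. ∎

### 5.2 Exact limits

**Theorem 5.** *Consider any sequence of parameters with $\kappa\to\infty$, $d\ge(\epsilon n)^3$, $\delta\le n^{-3}$ and $L=(\epsilon n)^{o(1)}$. If $\gamma\ln(\epsilon n)\to\tau\in(0,\infty)$, then*
$$\mathsf R_{\rm reg}\to\operatorname{sech}^2\tau,\qquad\mathsf R_{\rm lda}\to\Phi(-\Delta\tanh\tau)-\Phi(-\Delta).$$

*Proof.* Since $u=O(\kappa^{-1/2})$ and $\ln k\le2\ln D$, we have $\gamma\ln K\to0$. It follows that $\epsilon n\to\infty$ and $KL=(\epsilon n)^{o(1)}$.

For the upper bound, let $t$ be the largest integer with $D^t\le(\epsilon n)^2/(KL)^{20}$. Eventually $1\le t\le3L$, and $tu=\frac\gamma2\ln D^t\to\tau$. The second term in Theorem 1 is at most
$$CK^3L^6\big(n^{-1/2}+(KL)^{-10}\big)=o(1).$$
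Thus $\|\widehat w-\beta\|_\Sigma\le\operatorname{sech}\tau+o(1)$ with probability at least $1-2/n$. The failure event contributes $O(\kappa/n)=o(1)$ to either risk. The risks are therefore at most $\operatorname{sech}^2\tau+o(1)$ and $\Lambda(\operatorname{sech}\tau)+o(1)$, which are the stated limits.

For the lower bound, let $N=D^{t-1}$ be the least power of $D$ that is at least $\kappa^3(\epsilon n)^2$. Then $N=(\epsilon n)^{2+o(1)}$, so eventually $N\le d/4$, and again $tu\to\tau$. Moreover, $\alpha_t\to0$ and $\zeta_t\le8\kappa^{-1/2}+4\kappa n^{-1/2}\to0$. Theorems 2 and 3 give the matching bounds. ∎

**Corollary 1.** *Let $k=3$, $\kappa=\ln^3d$ and $d\to\infty$. Without privacy, $\mathrm{polylog}(d)$ samples give excess risk $o(1)$ in both problems. Every $(1,1/d)$-DP learner with $n\le\sqrt d/\ln^4d$ has worst-case expected excess risk at least $1-o(1)$ in regression, and worst-case expected classification error at least $\frac12-o(1)$ in LDA.*

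*Proof.* For the first claim, use the noiseless version of Theorem 1 with $t=\lceil\kappa\rceil$. For the second, choose $N\in(d/8,d/4]$. Then $tu=O((\ln d)^{-1/2})$, $\alpha_t=o(1)$ and $\zeta_t=O(1/\ln d)$. Apply Theorems 2 and 3. ∎

**Remark 1.** The lower bounds hold even if the learner is told $b$, the sparsity pattern of $\Sigma$, and its eigenvalues, since these are almost surely constant in Construction 1. Our algorithm takes $k$ and $\kappa$ as inputs, and we have not optimized the powers of $K$ and $L$. Theorem 3 concerns linear rules, as Problem 2 specifies; we do not claim it for nonlinear classifiers.

## A Deferred Proofs

*Proof of Lemma 2.* In regression, each record gives the unbiased estimate $(xx^\top,yx)$ of $(\Sigma,b)$. In LDA, split the records into $\lfloor n/2\rfloor$ disjoint pairs. For each pair, $f=(yx-y'x')/\sqrt2$ has law $\mathcal N(0,\Sigma)$, so $(ff^\top,yx/\Delta)$ is unbiased.

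In both cases, the matrix entries have sub-exponential norm $O(\kappa)$ and the vector entries have sub-exponential norm $O(\sqrt\kappa)$. Clip them at magnitudes $C\kappa L$ and $C\sqrt\kappa L$ respectively, and average to obtain $(\widehat\Sigma,\widehat b)$. Set
$$\widehat A=\frac{(\kappa+1)I-2\widehat\Sigma}{\kappa-1},\qquad\widehat g=\frac{\widehat b}{\sqrt\kappa}.$$
One record affects at most one summand, and $\kappa/(\kappa-1)\le K$. This proves Item 1.

By a union bound, no entry is clipped except with probability $1/(2n)$. Apply Bernstein's inequality [Ver18, Section 2.8] to the unclipped averages. Except with probability $1/(2n)$, every normalized entry has error $O(K(\sqrt{L/n}+L/n))=O(KL/\sqrt n)$. This proves Item 2. ∎

*Proof of the $\Omega(1/n)$ bound in Theorem 4.* Take $\Sigma=I$. For regression, compare $b=\pm e_1/(2\sqrt n)$. The two regression functions are at $L^2$ distance $1/\sqrt n$. For LDA, compare $b=\cos\phi\,e_1\pm\sin\phi\,e_2$ with $\phi=1/(2(1+\Delta)\sqrt n)$. Every $w$ makes an angle of at least $\phi$ with one of these two vectors.

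In either problem, each possible output thus has excess risk $\Omega(1/n)$ on at least one of the two instances. The two laws of the dataset have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. Le Cam's two-point argument gives the claim. ∎
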